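# Checking whether the simplex method can cycle is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking whether a linear program has a cycle of simplex pivots is PSPACE-complete, when any feasible starting basis, any entering column with negative relative cost, and any resolution of ties in the ratio test are allowed. This holds even for circulation problems on a ring of parallel arcs, and for transportation problems with inadmissible cells. There are ring problems with $O(k)$ nodes and $O(k^2)$ arcs that have a cycle, but none with fewer than $2^k$ pivots.

*Keywords:* cycling, degeneracy, simplex method, transportation problem, PSPACE-complete

## 1. Cycle testing

Take a linear program with integer data,

$$\text{minimize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1}$$

in which the rows of $A$ are linearly independent. A *pivot* at a feasible basis brings in any column with negative relative cost, and drops any basic column that attains the minimum in the ratio test. A *cycle* is a nonempty sequence of pivots that ends at the basis where it began. All its pivots have step length zero.

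*Cycle testing* is the problem of deciding whether (1) has a cycle. No starting basis or pivot rule is specified. Thus the answer is negative exactly when the simplex method needs no protection against cycling on (1).

Chandrasekaran, Kabadi and Murty [6], who give cycling as the reason for the interest in degeneracy, proved that degeneracy testing is NP-complete, even for the transportation problem. But degeneracy is only a necessary condition for cycling. Cycles were found by Hoffman [14] and Beale [3], and in network problems by Gassner [12] and Cunningham [8]. They can be prevented by perturbation [7] or by special pivot rules [5]. Other work gives bounds on the smallest examples [9,16], systematic constructions [2,18], and exact conditions for cycling within a small family [13]. To our knowledge, the complexity of recognizing the programs that can cycle has not been determined.

The closest complexity results concern runs from a given starting basis. Predicting the run of a fixed pivot rule can be NP-hard [10] or PSPACE-complete [1,11], and finding a shortest run to an optimum is NP-hard [4]. A reduction to cycle testing has to control every feasible basis. When $b=0$, all bases are feasible, and the ratio test permits every positive pivot element.

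We prove that cycle testing is PSPACE-complete. Section 2 shows that a shortest cycle can be exponentially long. Section 3 treats transportation problems with inadmissible cells, and Section 4 treats general programs with small coefficients.

We begin with a combinatorial problem. Let $S_1,\dots,S_n$ be nonempty finite sets of integers, and let $L,M,R$ be integers with $L+2\le M\le R-2$. A *selection* is a vector $a\in S_1\times\dots\times S_n$, and its *sum* is $a_1+\dots+a_n$. A *rotation* is a periodic infinite sequence of selections such that

- their sums are $L,M,R,L,M,R,\dots$, and
- from each selection to the next, at most one entry decreases.

The problem *rotating partial sums* asks whether a rotation exists.

We describe a partial map $F$ on $\{0,1\}^k$ by a circuit of two-input NAND gates. It has $k$ output gates for the value of $F$, and one that tells whether $F$ is defined.

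**Lemma 1.** *Given such a circuit with $g$ gates, one can construct in polynomial time an instance of rotating partial sums, with $n=O(k+g)$ and all $|S_i|=O(k+g)$, that has a rotation iff $F$ has a periodic point. The period of any rotation is at least the smallest period of a periodic point of $F$. Consequently, rotating partial sums is PSPACE-hard.*

**Proof.** *Switches and equations.* We use 0–1 variables called switches. There are two registers $X,Y$ of $k$ bits each. Every register bit has two *0-switches* and two *1-switches*. Every gate has two switches $z,z'$. We form four groups of equations.

- **(X)** For each bit of $X$, require $p+q=1$ for each of its 0-switches $p$ and each of its 1-switches $q$.
- **(Y)** Require the same for $Y$.
- **(F)** For each gate with inputs $p,q$, require $p+q+2z+z'=3$. Here a circuit input is represented by a 1-switch of the corresponding bit of $X$, and a gate by its switch $z$. For the $i$th output gate $z$ and a 0-switch $p$ of the $i$th bit of $Y$, require $z+p=1$. For the gate telling whether $F$ is defined, require $z=1$.
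- **(Q)** For each $i$, require $p+q=1$ for a 1-switch $p$ of the $i$th bit of $X$ and a 0-switch $q$ of the $i$th bit of $Y$.

Under (X), each bit of $X$ has both switches of one kind on and the other two off, so $X$ holds a value in $\{0,1\}^k$. Passing directly from one value to another turns off at least two switches. The same applies to $Y$.

The gate equation can be satisfied by a choice of $z'$ iff $z$ is the NAND of $p$ and $q$. Hence, under (X) and (Y), group (F) can be satisfied iff $Y=F(X)$, and (Q) holds iff $X=Y$.

Put $m=4(10k+2g+1)$. There are at most $m/4$ switches and at most $m$ equations. Add equations $0=0$ until there are exactly $m$, and write them as $\ell_j=\kappa_j$ for $0\le j<m$. Each $\ell_j$ has nonnegative integer coefficients with sum at most 5, and $0\le\kappa_j\le5$.

Divide the *times* $0,\dots,3m-1$ into four consecutive *stages* of equal length. The groups in force are as follows.

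| Stage | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| In force | (X), (Y), (F) | (Y) | (X), (Y), (Q) | (X) |

*The sets.* As in the usual reductions to subset sum [15], we pack equations into digits. The base is $6m$. There are *equation digits* numbered $0,\dots,m-1$, *comparison digits* numbered $0,\dots,m-2$, and one *leading digit*.

Each switch gives a set $\{0,w\}$. Equation digit $j$ of $w$ is the coefficient of the switch in $\ell_j$, and the other digits are zero. Every switch occurs in an equation, so $w>0$.

There are $m$ further sets, called *clocks* and numbered $0,\dots,m-1$. Clock $j$ has an element for each time $t$ and each $\sigma\in\{0,\dots,5\}$, except that only $\sigma=5-\kappa_j$ is allowed when equation $j$ is in force at time $t$. This element has

- $\sigma$ in equation digit $j$;
- $t$ in comparison digit $j$, if $j<m-1$;
- $3m-1-t$ in comparison digit $j-1$, if $j>0$;
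- $(t-3j)\bmod 3m$ in the leading digit.

Its other digits are zero.

The targets $L,M,R$ have 5 in every equation digit and $3m-1$ in every comparison digit. Their leading digits, which may exceed the base, are

$$\tfrac32 m(m-1)+mr,\qquad r=0,1,2\ \text{ respectively}.$$

Adding the entries of a selection produces no carry from an equation or comparison digit. The comparison digits meet their targets iff all clocks show the same time $t$. The leading digits then add up to $\tfrac32m(m-1)+m(t\bmod 3)$.

So a selection meets target number $r$ iff the clocks show a common time $t\equiv r\pmod 3$ and each clock $j$ has $\sigma=5-\ell_j$. For given $t$ and given switches, these clock elements exist iff the equations in force at time $t$ hold.

*From a rotation to a periodic point.* In one step of a rotation, the time moves from $t$ to $t+\delta$ modulo $3m$, where $0<\delta<3m$ and $\delta\equiv1\pmod 3$. Clock $j$ decreases iff $3j$ is congruent modulo $3m$ to one of $t+1,\dots,t+\delta$. If $\delta\ge7$, at least two clocks decrease. Hence $\delta$ is 1 or 4, and the stages are visited in cyclic order with none skipped.

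Two switches cannot go off in one step. So $Y$ is constant through consecutive stages 0, 1, 2, and $X$ is constant through consecutive stages 2, 3, 0. If $X=x$ in one visit to stage 0, then $F(x)$ is defined and $X=F(x)$ in the next visit. This gives a periodic point whose period is at most that of the rotation.

*From a periodic point to a rotation.* Start in stage 0 with the periodic point in $X$, its image in $Y$, and the gate switches satisfying (F). Advance the time by one in each step. One clock decreases on arrival at a time divisible by 3, and none decreases in any other step.

Change switches one at a time, and only on arrival at times congruent to 1 modulo 3. Each stage has $m/4$ such steps, which is enough to change every switch. In stage 1, copy $Y$ into $X$. In stage 3, write $F(X)$ into $Y$ and update the gate switches. This gives a rotation.

*Hardness.* Take a deterministic polynomial-space machine that always halts, together with an input. Encode its configurations by $u$ bits. Let $G$ be its transition map, extended to all $u$-bit strings, with halting configurations fixed. Let $v_0$ be the initial configuration. For a $u$-bit counter $\tau$, put

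$$F(v,\tau)=\begin{cases}(G(v),\tau+1)&\text{if }\tau<2^u-1,\\ (v_0,0)&\text{if }\tau=2^u-1\text{ and }v\text{ is accepting},\end{cases}$$

and leave $F$ undefined otherwise. A circuit for $F$ can be constructed in polynomial time. Every periodic orbit contains $(v_0,0)$, so one exists iff the machine accepts. ∎

We next turn an instance of rotating partial sums into a network. The nodes $0,1,\dots,n,*$ form a ring in this order, and consecutive nodes are joined by a *bundle* of arcs.

For node potentials $\pi$ with $\pi_0=0$, the relative cost of an arc $e=(v,v')$ is $r_e=c_e+\pi_{v'}-\pi_v$. Write

$$y_i=\pi_i-\pi_{i-1},\qquad h=\pi_n=y_1+\dots+y_n,\qquad s=\pi_*,\qquad d=h-s.$$

The arcs are as follows.

| Arc | Direction | Cost | Relative cost |
|---|---|---|---|
| one for each $a\in S_i$ (bundle $i$) | $(i-1,i)$ | $-a$ | $y_i-a$ |
| $E_1$ | $(0,*)$ | $5-M$ | $s-(M-5)$ |
| $E_2$ | $(0,*)$ | $-M-1$ | $s-(M+1)$ |
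| $W_1$ | $(*,0)$ | $R-1$ | $(R-1)-s$ |
| $W_2$ | $(*,0)$ | $L-3$ | $(L-3)-s$ |
| $D_j$, for $j=0,2,4$ | $(*,n)$ | $-j$ | $d-j$ |

The *ring problem* is the circulation problem

$$\text{minimize }\sum_e c_ex_e\quad\text{subject to flow conservation at each node other than }0,\quad x\ge0. \tag{2}$$

It has the form (1) with $b=0$.

**Lemma 2.** *Problem (2) has a cycle iff the instance has a rotation. A cycle of $p$ pivots gives a rotation of period at most $p$. Every cycle contains a pivot that replaces $E_1$ by $E_2$.*

**Proof.** We follow the potentials, using the dual view of cycling found in [2,3]. A basis determines $\pi$ by the equations $r_e=0$ for its arcs. To drop a basic arc $e$, move $\pi$ so that $r_e$ increases while the other basic relative costs stay zero.

The rate of change of $r_f$ per unit of $r_e$ is the tableau entry in row $e$ and column $f$. Since $b=0$, every positive entry attains the minimum ratio. So $f$ can replace $e$ iff $r_f$ starts negative and increases during this motion. The motion stops where $r_f=0$.

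A basis is a spanning tree. It omits one bundle and contains one arc from every other bundle. There are three kinds.

- A *vertical* basis omits the $D$ arcs.
- A *diagonal* basis omits the $E$ and $W$ arcs.
- A *corner* basis omits a bundle $i\in\{1,\dots,n\}$, which is called *vacant*.

A vertical or diagonal basis specifies a selection, whose sum is $h$. All potentials are integers.

In a pivot, only the relative costs in the omitted bundle and in the bundle of the leaving arc change. This gives the following complete list of pivots, named by the motion of the point $(s,h)$.

| Pivot | Motion | Leaving arc | Entering arc |
|---|---|---|---|
| east | $s$ rises, $h$ fixed | $E_1$, from a vertical basis | $E_2$ |
| west | $s$ falls, $h$ fixed | a $W$ arc from a vertical basis, or a $D$ arc from a diagonal basis | a $W$ or $D$ arc |
| north | $h$ rises, $s$ fixed | an arc of bundle $i$ from a vertical basis, or a $D$ arc from a corner basis with $i$ vacant | a $D$ arc or an arc of bundle $i$ |
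| northeast | $h$ rises, $d$ fixed | an arc of bundle $i$ from a diagonal basis, or an $E$ arc from a corner basis with $i$ vacant | an $E$ arc or an arc of bundle $i$ |
| southwest | $h$ falls, $d$ fixed | $W_1$, from a corner basis | $W_2$ |
| stationary | $s,h$ fixed | an arc of a bundle $j\in\{1,\dots,n\}$, from a corner basis | the arc of a larger element of $S_j$ |

No arc can replace $E_2$ in a vertical basis, or $W_2$ in a corner basis. In a stationary pivot, $y_j$ rises and the $y_i$ of the vacant bundle falls, so no arc of that bundle can enter.

Call a maximal sequence of consecutive corner bases a *run*. The vacant bundle is the same throughout a run, and the entries selected in the other bundles can only increase. A pivot between two bases that are not corners decreases no entry. Therefore:

$$\text{between two selections separated by just one run, at most one entry decreases.} \tag{3}$$

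*From a cycle to a rotation.* The quantity $d$ increases strictly in north and west pivots, and decreases only in east pivots. The quantity $h$ decreases only in southwest pivots.

Suppose that a cycle has no east pivot. Then $d$ is constant, so there is no north or west pivot. There is no southwest pivot either, since $W_2$ can leave only in a west pivot. Hence $h$ never decreases, which rules out northeast pivots. Stationary pivots alone cannot form a cycle. So every cycle has an east pivot, which is the last assertion of the lemma.

Repeat the cycle indefinitely, and consider the *round* of pivots strictly between two consecutive east pivots. It begins at a vertical basis containing $E_2$ and ends at a vertical basis containing $E_1$. During the round, $d$ never decreases.

At first only north pivots are possible, until a $D$ arc enters, at a point with $h\ge M+1$. The last entry of $E_1$ in the round is a northeast pivot, made with some $D_\gamma$ basic. It starts at $s<M-5$, and hence at $h<M-1$. So it is preceded in the round by a southwest pivot, made with some $D_\beta$ basic.

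The last entry of $W_1$ before this southwest pivot is a west pivot starting at $s>R-1$. It must start from a diagonal basis, containing some $D_\alpha$. Since it increases $d$, we have $\alpha<\beta$. After the southwest pivot, $W_2$ must leave, by a west pivot, before the last entry of $E_1$. So $\beta<\gamma$. It follows that

$$(\alpha,\beta,\gamma)=(0,2,4).$$

We can now follow the round in three parts.

(i) Until the west pivot from $D_0$, we have $d\le0$. Thus the first $D$ arc to enter is $D_0$. Its relative cost was negative, so the round began with $h<M+1$.

From this entry until that west pivot, $d=0$. No $W$ arc is basic or can enter, so all pivots are stationary or northeast. They start at $s\ge M+1$, so no $E$ arc can enter. This part therefore contains exactly one run.

(ii) The west pivot from $D_0$ starts at $h=s>R-1$ and ends at a vertical basis containing $W_1$. This arc stays basic until the southwest pivot, so $D_2$ enters by a north pivot. That requires $d<2$, or $h<R+1$. Hence the selection has sum $R$, and the next pivot brings in $D_2$.

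A run now begins, and it includes the southwest pivot. The subsequent west pivot that drops $W_2$ starts from a vertical basis reached by north pivots, and it ends with $d\le4$. So it starts with $2<d<4$. As $s=L-3$, its selection has sum $L$. No further $D$ arc has entered before it, so exactly one run separates the selections with sums $R$ and $L$.

(iii) That west pivot can only bring in $D_4$. From then until the last entry of $E_1$ we have $d=4$. All pivots are stationary or northeast, and $s$ never decreases. No corner basis occurs before this entry, since it would already have $s\ge M-5$.

Arc $E_1$ enters at $h=M-1$ and stays basic. The remaining pivots are stationary or north, and no $D$ arc can enter because $d\ge4$. So this part also contains exactly one run, and the round ends with $h>M-1$.

East pivots do not change the selection. By (iii) for one round and (i) for the next, they occur at $h=M$. We thus obtain a periodic sequence of selections with sums $M,R,L,M,R,L,\dots$, with exactly one run between consecutive members. Started at a member with sum $L$, it is a rotation by (3). Its period is at most the number of pivots in the cycle.

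*From a rotation to a cycle.* Let $a,a',a'',a'''$ be consecutive selections with sums $M,R,L,M$. Let $i,j,l$ be the indices that decrease in these three steps, choosing any index for a step with no decrease. Start at the vertical basis consisting of $E_2$ and the arcs of $a$, where $(s,h)=(M+1,M)$. Pivot as follows.

| No. | Pivot | Leaves | Enters | New $(s,h)$ |
|---|---|---|---|---|
| 1 | north | $a_i$ | $D_0$ | $(M+1,\ M+1)$ |
| 2 | northeast | $E_2$ | $a'_i$ | $(R,\ R)$ |
| 3 | west | $D_0$ | $W_1$ | $(R-1,\ R)$ |
| 4 | north | $a'_j$ | $D_2$ | $(R-1,\ R+1)$ |
| 5 | southwest | $W_1$ | $W_2$ | $(L-3,\ L-1)$ |
| 6 | north | $D_2$ | $a''_j$ | $(L-3,\ L)$ |
| 7 | west | $W_2$ | $D_4$ | $(L-4,\ L)$ |
| 8 | northeast | $a''_l$ | $E_1$ | $(M-5,\ M-1)$ |
| 9 | north | $D_4$ | $a'''_l$ | $(M-5,\ M)$ |
| 10 | east | $E_1$ | $E_2$ | $(M+1,\ M)$ |

After each of pivots 1, 4 and 8, use stationary pivots to raise the entries outside the vacant bundle to their values in the next selection.

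Since $L+2\le M\le R-2$, each listed motion has positive length in the stated direction. In each, the relative cost of the entering arc increases to zero. So all the pivots are permitted. They end at the basis consisting of $E_2$ and the arcs of $a'''$. Continuing through one period of the rotation gives a cycle. ∎

For $n=1$ and $S_1=\{L,M,R\}$, the table is a cycle of ten pivots on three nodes. Cunningham and Klincewicz [9] gave a network cycle of this size, and proved that ten pivots are necessary on three nodes. We claim no novelty for this small pattern. The point of Lemma 2 is that every cycle of the larger ring must follow it.

**Theorem 1.** *Cycle testing is PSPACE-complete, even for circulation problems with $b=0$ on a ring of parallel arcs.*

**Proof.** A nondeterministic algorithm can guess and store a feasible basis, and then guess pivots until that basis recurs. It needs to keep only one tableau, which has polynomial size. By Savitch's theorem that nondeterministic polynomial space equals PSPACE [17], cycle testing is in PSPACE. Lemmas 1 and 2 give hardness for the problems (2). ∎

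Since PSPACE is closed under complementation, we obtain the following.

**Corollary 1.** *Unless NP = PSPACE, neither the programs that can cycle nor those that cannot are characterized by certificates of polynomial length that can be checked in polynomial time.*

## 2. Length of a shortest cycle

A single basis is enough to exhibit degeneracy. A cycle, in contrast, may be too long to write down. The next bound needs no complexity assumption, and it applies to every cycle of the problem.

**Theorem 2.** *For each $k\ge1$ there is a ring problem with $O(k)$ nodes, $O(k^2)$ arcs and costs of $O(k\log(k+1))$ bits that has a cycle, and in which every cycle has at least $2^k$ pivots.*

**Proof.** Apply Lemma 1 to $F(x)=x+1\bmod 2^k$. This map has a circuit with $O(k)$ gates, and every point has period $2^k$. The instance has $O(k)$ sets of size $O(k)$, and its numbers have $O(k)$ digits in a base of size $O(k)$. A rotation exists, and every rotation has period at least $2^k$. Now apply Lemma 2. ∎

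A shortest cycle repeats no basis, and these problems have $2^{O(k\log(k+1))}$ bases. So for problems of this size the bound is best possible, up to a logarithmic factor in the exponent.

## 3. Transportation problem

The objective in (2) is unbounded below. We now transfer the results to transportation problems, whose feasible regions are bounded. We allow *inadmissible cells*, meaning that variables are present only for a specified set of source–sink pairs.

**Corollary 2.** *Cycle testing is PSPACE-complete for transportation problems with inadmissible cells, even if each source has a positive integer supply of at most 8 and at most two admissible cells. There are such problems with $O(k^2)$ sources and $O(k)$ sinks that have a cycle, but none with fewer than $2^k$ pivots.*

**Proof.** Give $E_1,E_2,W_1,W_2$ the capacities $u_e=1,2,4,8$ respectively, and give all other arcs of (2) capacity 1. Apply the standard conversion to a transportation problem.

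Each node becomes a sink, whose demand is the total capacity of its outgoing arcs. Each arc $e=(v,v')$ becomes a source with supply $u_e$ and two admissible cells. The cell $(e,v')$ has cost $c_e$ and carries $x_e$. The *slack cell* $(e,v)$ has cost zero and carries $u_e-x_e$. To make all demands positive, add a unit of demand at node $n$, and a source with supply 1 joined only to this node.

Node $n$ has no outgoing arc. Flow conservation therefore forces zero flow on the $D$ arcs and, successively, on bundles $n,\dots,1$. Only the four $E$ and $W$ arcs can carry flow, and

$$x_{E_1}+x_{E_2}=x_{W_1}+x_{W_2}. \tag{4}$$

A cycle stays at one feasible point. At $x=0$, all slack cells are positive and remain basic. The bases at this point, and the pivots between them, correspond exactly to those of (2).

Consider a point $x\ne0$. Distinct subsets of $\{1,2,4,8\}$ have distinct sums. By (4), some $E$ or $W$ arc $e$ therefore has $0<x_e<u_e$. Both cells of $e$ stay basic during any cycle at this point. Since a basis is a tree, each of the other three arcs has exactly one basic cell, which carries its whole supply. Bringing in its other cell would decrease only this basic cell and one cell of $e$, and so would give a positive step.

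These three arcs thus take no part in a cycle at $x$. Such a cycle would be a cycle of (2) in which $e$ is always basic, contrary to the last assertion of Lemma 2.

So the cycles of the transportation problem correspond exactly to those of (2), and Theorems 1 and 2 apply. ∎

## 4. Problems with small coefficients

The costs used so far are large. For general linear programs this is not essential.

**Corollary 3.** *Cycle testing is PSPACE-complete for problems (1) with a bounded feasible region in which all entries of $A$ and $c$ lie in $\{0,1,-1\}$, and the entries of $b$ are bounded in absolute value by a polynomial in the number of variables.*

**Proof.** Start with a problem from Corollary 2, with its redundant equation removed. Choose $q$ so that all $|c_j|<2^q$. For each variable $x_j$, add nonnegative variables $t_{jr}$ and equations

$$t_{jr}-x_j-\sum_{r'<r}t_{jr'}=1-r,\qquad r=0,\dots,q-1.$$

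These are equivalent to $t_{jr}=1+2^rx_j$. Using the binary expansion of $c_j$, replace $c_jx_j$ in the objective by a signed sum of the $t_{jr}$. This changes the objective only by a constant, and the data now have the required form.

Every $t_{jr}$ is positive at every feasible point, and so belongs to every feasible basis. The feasible bases of the two problems therefore correspond, with the same relative costs. If $t_{jr}$ decreases in a pivot, its ratio is strictly greater than that of $x_j$. So the two problems have the same pivots and the same cycles. ∎

## 5. Some open problems

Our cycles use the freedom to bring in any column with negative relative cost. Suppose instead that a column with the most negative relative cost must enter, while the starting basis and the resolution of ties remain free. The reduction above does not settle the complexity of this version.

Corollary 2 omits the inadmissible cells. Giving them a large cost is not enough, since cycle testing also considers the bases that contain them. We do not know the complexity of cycle testing for transportation or assignment problems in which all cells are admissible.

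Finally, the transformation in Section 4 destroys the network structure. Is cycle testing PSPACE-complete for network problems with polynomially bounded costs, and can their shortest cycles be exponentially long?
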